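# Hierarchical parameter estimation with arbitrary consensus gains: an averaging identity for dynamic consensus on fixed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the two-stage estimator of Méndez-Castillo et al., in which dynamic average consensus on the regression data feeds a local Gradient Estimator (GE). Its exponential convergence was known under a bound on the regressor derivatives and a large, data-dependent consensus gain. We remove both requirements. For bounded regressors on a fixed strongly connected digraph, with arbitrary positive gains and constant delays, the zero-initialized consensus block yields uniform exponential convergence if and only if the data are cooperatively persistently exciting. For undirected, unweighted, delay-free networks with a common gain, we also find the exact threshold on the quantization step and, for two or more parameters and weak excitation, the worst-case time constant up to factors depending only on the number of agents. On the same networks, a Dynamic Regressor Extension and Mixing (DREM) estimator with one slow filter converges exactly when its centralized version does. For switching networks, we lower the known gain bound and show that a bound of the resulting order is needed in general.

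## 1. Introduction

We consider the recovery of a constant parameter vector from linear measurements spread over a network. The problem arises in adaptive control, cooperative robotics and sensor fusion whenever no single sensor observes every direction of the parameter space.

A *centralized* estimator has access to all the data. For bounded regressors, the GE is then uniformly exponentially stable exactly under persistence of excitation (PE) (Anderson, 1977), and its worst-case rate is known in each fixed dimension (Chitour et al., 2020). DREM (Aranovskiy et al., 2017) reduces the problem to scalar regressions and can converge without PE.

Among *distributed* estimators, consensus+innovations methods exchange parameter estimates. They converge for any positive gains under cooperative persistence of excitation (cPE) (Chen et al., 2014; Lorenz-Meyer et al., 2024), and there are results for digraphs (Javed et al., 2021) and delays (Wensing and Slotine, 2017). Diffusion least squares forms convex combinations of information matrices, which are therefore positive semidefinite by construction (Gan et al., 2023). In both families, communication is part of the estimator itself.

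Méndez-Castillo et al. (2026) separate the two tasks. A Dynamic Average Consensus (DAC) block (Spanos et al., 2005; Kia et al., 2019) gives each agent a surrogate of the centralized regression, to which a local estimator is applied. The surrogate regressor can be indefinite, so its excitation must be proved. Their main theorem does this by making the tracking error of the DAC small. It requires a bound on the regressor derivatives and a consensus gain above a threshold computed from global constants of the data and the graph. They leave the removal of this prior knowledge to future work, and we know of no stronger result for their architecture.

We show that small tracking error is unnecessary on fixed networks. The contributions are the following.

- For bounded regressors on a fixed strongly connected digraph, cPE is necessary and sufficient for uniform exponential convergence. Each agent may choose any positive gain, links may have any constant delays, and regressors may be discontinuous (Theorem 1).
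- On the undirected networks of the original work, we determine how the worst-case time constant depends on the gains and the data, up to factors depending only on the number of agents. The lower bound assumes two or more parameters and weak excitation (Theorem 2).
- On the same networks, we obtain the exact threshold on the quantization step (Corollary 1), and an exact convergence condition for DREM with one slow filter (Corollary 3).
- Under switching among connected undirected graphs, with bounded regressors and derivatives, we reduce the known gain bound. A four-agent example shows that the new bound has the right order (Corollary 2).

**Notation:** $\|\cdot\|$ is the Euclidean norm of a vector, the induced norm of a matrix, or the total variation of a measure. The semidefinite order is $\succeq$, $\mathbf 1$ is a vector of ones, and $\operatorname{col}$ stacks its arguments. Signals vanish for $t<0$. Measures live on $[0,\infty)$, integrable functions are identified with measures, and $(h*u)(t)=\int u(t-s)\,h(ds)$. The unit mass at zero is $\delta$, and $U_R$ is the uniform probability measure on $[0,R]$. GUES stands for globally uniformly exponentially stable.

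## 2. Problem statement and preliminaries

Each of $N\ge2$ agents measures
$$
y_i(t)=C_i(t)\theta ,
$$
where $\theta\in\mathbb R^n$ is unknown and $C_i(t)\in\mathbb R^{p_i\times n}$ is locally square integrable and known to agent $i$.

The network is a fixed, strongly connected digraph with weights $a_{ij}\ge0$ and $a_{ii}=0$. If $a_{ij}>0$, agent $i$ receives data from agent $j$ with a constant delay $d_{ij}\ge0$. Agent $i$ uses a consensus gain $k_i>0$.

We call the network **nominal** if it is undirected, $a_{ij}\in\{0,1\}$, there are no delays, and $k_i=k$ for all $i$. This is the setting of Méndez-Castillo et al. (2026). In this case, $L$ is the Laplacian and $\lambda_{\mathcal G}$ is its smallest nonzero eigenvalue.

### 2.1 Centralized estimation

Let $C=\operatorname{col}(C_i)$ and $y=\operatorname{col}(y_i)$. The centralized GE is $\dot{\hat\theta}_c=\Gamma_cC^\top(y-C\hat\theta_c)$, with $\Gamma_c\succ0$.

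**Definition 1.** For $\alpha,T>0$, we write $F\in\mathrm{PE}(\alpha,T)$ if
$$
\int_t^{t+T}F(s)^\top F(s)\,ds\succeq\alpha I_n\qquad\text{for all }t\ge0 .
$$
We write $F\in\mathrm{PE}$ if this holds for some $\alpha,T$. The cPE condition is $C\in\mathrm{PE}$.

For bounded $C$, the error of the centralized GE is GUES exactly under cPE (Anderson, 1977). Our goal is the same equivalence at every agent. When $C\in\mathrm{PE}(\alpha,T)$, we denote the excitation per agent and unit time by
$$
\bar\alpha=\frac{\alpha}{NT}.
$$

## 3. Hierarchical Estimation with Arbitrary Gains

Set $C_i'=C_i^\top C_i$, $y_i'=C_i^\top y_i$, $C'=\operatorname{col}(C_i')$ and $\overline C=\frac1N\sum_iC_i'$. Agent $i$ runs the following blocks.

**Dynamic Average Consensus:**
$$
\begin{aligned}
\dot X_i(t)&=k_i\sum_ja_{ij}\big(\hat C_i(t)-\hat C_j(t-d_{ij})\big),&X_i(0)&=0,\\
\dot x_i(t)&=k_i\sum_ja_{ij}\big(\hat y_i(t)-\hat y_j(t-d_{ij})\big),&x_i(0)&=0 .
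\end{aligned}\tag{1a}
$$

**Consensus output:**
$$
\hat C_i=C_i'-X_i,\qquad \hat y_i=y_i'-x_i .\tag{1b}
$$

**Local parameter estimation:**
$$
\dot{\hat\theta}_i=\Gamma_i\hat C_i^\top(\hat y_i-\hat C_i\hat\theta_i).\tag{1c}
$$

Here $\Gamma_i$ is symmetric and $0\prec g_-I_n\preceq\Gamma_i\preceq g_+I_n$. On a nominal network, (1) is exactly the algorithm of Méndez-Castillo et al. (2026).

**Assumption 1.** There is $\beta<\infty$, not necessarily known, such that $\|\overline C(t)\|\le\beta$ for all $t\ge0$.

**Remark 1.** Besides Assumption 1 and cPE, the main theorem of Méndez-Castillo et al. (2026) requires a nominal network and the two conditions
$$
\|(H\otimes I_n)\dot C'(t)\|\le\gamma,\qquad H=I_N-\mathbf 1\mathbf 1^\top/N,\tag{2}
$$
$$
k>\frac{2nN^2\beta\gamma T^2}{\lambda_{\mathcal G}\alpha^2}=\frac{2n\beta}{\bar\alpha}\cdot\frac{\gamma}{\lambda_{\mathcal G}\bar\alpha}.\tag{3}
$$

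The block (1a)–(1b) applies one linear map to every entry of the data. We denote its scalar inputs by $u_j$ and its outputs by $\hat u_j$. The next identity replaces the tracking estimate.

**Proposition 1.** Fix an agent $i$. There are nonzero finite nonnegative measures $\eta,h_1,\dots,h_N$ with finite second moments, and finite signed measures $f_1,\dots,f_N$, such that for all locally integrable inputs
$$
\eta*\hat u_i=\sum_jh_j*u_j,\qquad \hat u_i=\sum_jf_j*u_j .\tag{4}
$$
They depend only on $i$ and on the weights, gains and delays, and they satisfy $h_i=\delta$, $f_i*\eta=\delta$ and $f_j=f_i*h_j$. Define
$$
\rho=\frac{N\min_j\|h_j\|}{\|\eta\|},\qquad m=\sum_j\|f_j\|,\qquad \ell^2=\max_{h\in\{\eta,h_1,\dots,h_N\}}\frac1{\|h\|}\int s^2\,h(ds).
$$
On a nominal network, each $h_j$ is a probability measure, $\eta=\sum_jh_j$, and
$$
\rho=1,\qquad m\le N,\qquad \ell\le\sqrt2N^2/k .\tag{5}
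$$

Appendix A contains the proofs of all statements.

**Remark 2.** The first identity in (4) says that a nonnegative moving average of $\hat C_i$ equals a sum of nonnegative moving averages of *all* the matrices $C_j'\succeq0$. Thus the contribution of one agent cannot be cancelled by the others, however poorly the DAC tracks. On a nominal network, $h_j$ is the law of the time at which a random walk with generator $-kL$, started at $j$, first reaches $i$.

Since the $f_j$ are scalar and $y_j'=C_j'\theta$, the matrix $\hat C_i$ is symmetric and $\hat y_i=\hat C_i\theta$, as Méndez-Castillo et al. (2026) observed in the nominal case. Hence $\tilde\theta_i=\hat\theta_i-\theta$ obeys
$$
\dot{\tilde\theta}_i=-\Gamma_i\hat C_i(t)^2\tilde\theta_i .\tag{6}
$$

**Theorem 1.** Let Assumption 1 hold, and let the gains $k_j>0$ and constant delays $d_{jl}\ge0$ be arbitrary. For each agent $i$, the following are equivalent:

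1. $C\in\mathrm{PE}$;
2. $\hat C_i\in\mathrm{PE}$;
3. the origin of (6) is GUES.

If $C\in\mathrm{PE}(\alpha,T)$, then for all $t\ge t_0\ge0$,
$$
\|\tilde\theta_i(t)\|^2\le\frac{g_+}{g_-}\,e^{1-(t-t_0)/\tau}\,\|\tilde\theta_i(t_0)\|^2,\tag{7}
$$
where
$$
\tau=\frac{32}{g_-\rho^2\bar\alpha^2}+\frac{784\,g_+^2(mN\beta)^3}{g_-\rho\bar\alpha}\,(T+\ell)^2 .\tag{8}
$$

The consensus gain therefore affects only the speed of convergence. To quantify this effect, let $\tau^\star$ be the supremum of
$$
\Big(-\limsup_{t\to\infty}\tfrac1t\log\|\tilde\theta_i(t)\|^2\Big)^{-1}
$$
over all nonzero initial errors and all regressors, of any sizes $p_j$, with $C\in\mathrm{PE}(\alpha,T)$ and $\|\overline C\|\le\beta$.

**Theorem 2.** Let the network be nominal, $n\ge2$, $\Gamma_i=gI_n$ and $\bar\alpha\le\beta/(72N)$. There are $c_N,c_N'>0$, depending only on $N$, such that for every agent $i$ and all $k,g,T>0$,
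$$
c_N\Theta\le\tau^\star\le c_N'\Theta,\qquad
\Theta=\frac1{g\bar\alpha^2}+\frac{g\beta^3}{\bar\alpha}\Big(T+\frac1k\Big)^2 .\tag{9}
$$

**Remark 3.** Up to these constants, the network lengthens the excitation window from $T$ to $T+1/k$. The choice $k=1/T$ brings $\Theta$ within a factor of four of its limit as $k\to\infty$, whatever $n$, $\beta$, $\bar\alpha$ and the regressor derivatives are. Minimizing over $g$ gives $\Theta=2(\beta/\bar\alpha)^{3/2}(T+1/k)$.

We next consider quantized communication on a nominal network. Let $\mathcal Q(s)=\varepsilon\lfloor s/\varepsilon\rfloor$ act entrywise, with $\varepsilon=0$ meaning no quantization, and replace (1a) by the following block.

**Quantized Dynamic Average Consensus:**
$$
\dot X_i=k\sum_ja_{ij}\big(\mathcal Q(\hat C_i)-\mathcal Q(\hat C_j)\big),\qquad
\dot x_i=k\sum_ja_{ij}\big(\mathcal Q(\hat y_i)-\mathcal Q(\hat y_j)\big).\tag{10}
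$$

Since $\mathcal Q$ is discontinuous, we accept as a solution any absolutely continuous trajectory, starting at zero, for which the quantized values are $\hat C_j-E_j$ and $\hat y_j-\epsilon_j$, with measurable errors whose entries lie in $[0,\varepsilon]$. Only one triangle of each matrix is stored and sent, so $E_j$ is symmetric. This covers classical and Filippov solutions.

**Corollary 1.** Consider (10), (1b), (1c) on a nominal network with any $k>0$. Given $\alpha,T>0$, set
$$
\varepsilon^\star=\frac{\alpha}{n(N-1)T}.
$$

(a) Let Assumption 1 hold, $C\in\mathrm{PE}(\alpha,T)$ and $0\le\varepsilon_0<\varepsilon^\star$. There are $B,\lambda>0$, independent of $\varepsilon$ and $\theta$, such that every solution with $\varepsilon\le\varepsilon_0$ satisfies, for all $i$ and $t\ge0$,
$$
\|\tilde\theta_i(t)\|\le Be^{-\lambda t}\|\tilde\theta_i(0)\|+B(1+\|\theta\|)\,\varepsilon .\tag{11}
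$$

(b) If $\varepsilon>\varepsilon^\star$, then for each agent $i$ there are constant regressors with $C\in\mathrm{PE}(\alpha,T)$ and classical solutions along which $\tilde\theta_i$ is constant and arbitrarily large.

Finally, let the weights in (10) switch among finitely many connected nominal graphs, according to a piecewise constant signal $\sigma(t)$. Let $\lambda_m$ and $\lambda_M$ be the smallest nonzero and the largest Laplacian eigenvalues over this family.

**Corollary 2.** Consider the switched version of (10), (1b), (1c).

(a) Let Assumption 1 hold and $C\in\mathrm{PE}(\alpha,T)$. Let $C'$ be locally absolutely continuous and satisfy (2) almost everywhere. If $\varepsilon_0\ge0$ and
$$
\bar\alpha>\frac{\gamma}{k\lambda_m}+\frac{n\sqrt N\lambda_M}{\lambda_m}\,\varepsilon_0,\tag{12}
$$
then the conclusion of Corollary 1(a) holds. Without quantization, (6) is GUES whenever $k>\gamma/(\lambda_m\bar\alpha)$.

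(b) Let $N=4$, $n=1$ and $\varepsilon=0$. For all $\alpha,T,\gamma>0$ and $0<k\le\gamma/(64\bar\alpha)$, there is a periodic switching between two path graphs, and there are regressors satisfying the hypotheses of (a) other than (12), with $\beta=3\bar\alpha$, such that $\tilde\theta_1(t)\not\to0$ for every $\Gamma_1>0$ and $\tilde\theta_1(0)\ne0$.

**Remark 4.** The switching condition of Méndez-Castillo et al. (2026) is (12) with its right-hand side multiplied by $2n\beta/\bar\alpha$, which is at least $2n$. Part (b) shows that the remaining ratio $\gamma/\bar\alpha$ cannot be removed in general.

## 4. Distributed DREM

Proposition 1 also applies to other local estimators. Let $\mathcal H=1/(p+\mu)$, with $p=d/dt$ and zero initial state, and replace (1c) by the following block.

**Local parameter estimation:**
$$
\begin{gathered}
F_i=\mathcal H[\hat C_i],\qquad\phi_i=\det F_i,\qquad Y_i=\operatorname{adj}(F_i)\,\mathcal H[\hat y_i],\\
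\dot{\hat\theta}_i=\Gamma_i\phi_i(Y_i-\phi_i\hat\theta_i).
\end{gathered}\tag{13}
$$

The centralized counterpart uses the extension $F_c=\mathcal H[C^\top C]$ of Kreisselmeier (1977). It converges from every initial estimate exactly when $\det F_c\notin\mathcal L_2$.

**Corollary 3.** Consider (1a), (1b), (13) on a nominal network with any $k>0$ and $0<\mu<k\lambda_{\mathcal G}/N$. Assumption 1 is not required. There is $c_0>0$, independent of the regressors, such that
$$
c_0F_c(t-2\ell)\preceq F_i(t)\preceq F_c(t)\qquad\text{for all }t\ge0 .\tag{14}
$$
Consequently, $\hat\theta_i\to\theta$ from every initial estimate if and only if $\det F_c\notin\mathcal L_2$. If $C\in\mathrm{PE}$, the error is GUES.

**Remark 5.** The filter cannot be omitted. If $C_j=[\cos t\ \ \sin t]$ for all $j$, then $\hat C_i=C_i'\in\mathrm{PE}$, while $\det\hat C_i\equiv0$. Thus PE of $\hat C_i$ alone does not make the unfiltered DREM estimator converge, contrary to the last corollary in the arXiv version of Méndez-Castillo et al. (2026).

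## 5. Discussion

The local estimator needs two things from the consensus block: a valid regression and excitation. The first follows from linearity. On a fixed network, the second follows from (4) for every positive gain. The GE version of the architecture can therefore be deployed without knowing $\alpha$, $T$, $\beta$, $N$ or the graph, and without gain adaptation. It converges uniformly exponentially for the same bounded data as the centralized GE.

The picture changes under switching. In the example behind Corollary 2(b), every graph is connected, yet the current neighbor of agent 1 always has a nearly zero output. Consensus+innovations converges for any positive gains in this setting (Lorenz-Meyer et al., 2024), so the gain restriction is a real cost of this DAC block.

## 6. Numerical Example

We evaluate the conditions on data whose constants are known in closed form; no simulation is involved. Take a path with $N=10$ and $n=2$. Let $C_1=[\sqrt2\cos\omega t\ \ 0]$, $C_{10}=[0\ \ \sqrt2\cos\omega t]$, and $C_j=0$ otherwise. Then
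$$
T=\alpha=\pi/\omega,\qquad\bar\alpha=0.1,\qquad\beta=0.2,\qquad\gamma=2\sqrt{0.9}\,\omega,
$$
and the extreme nonzero Laplacian eigenvalues are $2\mp2\cos(\pi/10)$. The sufficient conditions, with rounded constants, are as follows.

| Setting | Méndez-Castillo et al. (2026) | This work |
|---|---|---|
| Fixed path | $k>1551\,\omega$ | any $k>0$ |
| Fixed path, constant delays | not covered | any $k>0$ |
| Fixed path, quantized | $\varepsilon<4.96\times10^{-5}$ and $k$ large enough | $\varepsilon<1/18$, any $k>0$ |
| Switching among paths | $k>1551\,\omega$ | $k>194\,\omega$ |

## 7. Conclusion

For bounded regressors on fixed strongly connected networks, the hierarchical estimator needs neither a large consensus gain nor a derivative bound, and cPE characterizes its uniform exponential stability. On nominal networks, the same averaging identity gives the order of the worst-case time constant under the hypotheses of Theorem 2, the quantization threshold, and a convergence criterion for DREM. Under switching, a gain bound remains necessary in general. We have not determined the sharp dependence of (9) on the graph, nor treated time-varying delays.

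## Appendix A. Proofs

### A.1 Proof of Proposition 1

The construction adapts the decomposition of Markov chain paths at their visits to a fixed state (Aldous and Fill, 2002). We use the half-line Paley–Wiener theorem (Gripenberg et al., 1990, Chapter 2, Theorem 4.1): if $b\in\mathcal L_1[0,\infty)$ and its Laplace transform satisfies $1+\check b(p)\ne0$ for $\operatorname{Re}p\ge0$, then $\delta+b$ has a convolution inverse $\delta+r$ with $r\in\mathcal L_1[0,\infty)$.

Set $w_{jl}=k_ja_{jl}$ and $D_j=\sum_lw_{jl}>0$. The DAC is a linear Volterra equation with bounded kernel, so it has a unique, causal solution. It therefore suffices to consider compactly supported inputs. The states are then exponentially bounded by Gronwall's inequality, and for large $\operatorname{Re}p$,
$$
\Delta(p)\check{\hat u}(p)=p\,\check u(p),\qquad
\Delta(p)=\operatorname{diag}(p+D_j)-\big[w_{jl}e^{-pd_{jl}}\big].\tag{15}
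$$

*The measures $h_j$.* Each function
$$
K_{jl}(p)=\frac{w_{jl}e^{-pd_{jl}}}{p+D_l}
$$
is the transform of a nonnegative function. Let $K_\circ$ be the matrix $[K_{jl}]$ with row and column $i$ removed. Then $K_\circ(0)$ is similar to a proper principal submatrix of the irreducible stochastic matrix $[w_{jl}/D_j]$, so its spectral radius is below one. By continuity, the same holds for $K_\circ(-p_0)$ with some $0<p_0<\min_jD_j$. Define
$$
h_i=\delta,\qquad(\check h_l)_{l\ne i}=(K_{il})_{l\ne i}\sum_{r\ge0}K_\circ^r .
$$
The series converges at $p=-p_0$. Hence each $h_l$ with $l\ne i$ is a nonnegative integrable function with a finite exponential moment. It is nonzero by strong connectivity.

For $l\ne i$ we have $\check h_l=\sum_j\check h_jK_{jl}$. In terms of the row vector $\check h=(\check h_1,\dots,\check h_N)$, this says that $(\check h\Delta)_l=0$ for $l\ne i$.

*The measure $\eta$.* Let $b_j$ be the sum of $\delta$ and the function $\sum_lw_{jl}\mathbb 1_{[0,d_{jl}]}$. Then $(\Delta(p)\mathbf 1)_j=p\check b_j(p)$. Put $\eta=\sum_jh_j*b_j$, which is nonnegative and has a finite exponential moment. Only the $i$th entry of $\check h\Delta$ can be nonzero, so this entry equals $\check h\Delta\mathbf 1=p\check\eta$. With $\mathbf e_i$ the $i$th canonical vector,
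$$
\check h(p)\Delta(p)=p\,\check\eta(p)\,\mathbf e_i^\top,\qquad\operatorname{Re}p\ge0 .\tag{16}
$$
Multiplying (15) by $\check h$ proves the first identity in (4).

*The measures $f_j$.* The measure $\eta$ is $\delta$ plus an integrable function, and $\check\eta(0)>0$. If $\operatorname{Re}p\ge0$ and $p\ne0$, then $|p+D_j|>D_j$. Thus $\Delta(p)$ is strictly diagonally dominant, hence invertible. As $\check h(p)\ne0$, (16) gives $\check\eta(p)\ne0$. By the Paley–Wiener theorem, $\eta$ has a finite convolution inverse $f_i$. Setting $f_j=f_i*h_j$ proves the second identity.

*Nominal networks.* Here $b_j=\delta$, so $\eta=\sum_jh_j$. Let $L_\circ\succ0$ be $L$ with row and column $i$ removed, and let $a=\operatorname{col}(a_{il})_{l\ne i}=L_\circ\mathbf 1$. The equations $(\check h\Delta)_l=0$ become
$$
\operatorname{col}(\check h_l)_{l\ne i}=(pI+kL_\circ)^{-1}ka=\big(I+p(kL_\circ)^{-1}\big)^{-1}\mathbf 1 .\tag{17}
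$$
Expanding at $p=0$ shows that the masses are one and the second moments are the entries of $2(kL_\circ)^{-2}\mathbf 1$.

If $v\in\mathbb R^N$ and $v_i=0$, Cauchy–Schwarz along a path from $i$ to $j$ gives $v_j^2\le Nv^\top Lv$. The diagonal entries of the positive definite matrix $L_\circ^{-1}$ are therefore at most $N$, and so are the absolute values of all its entries. This gives $\ell^2\le2N^4/k^2$.

Let $(\lambda_r,\psi_r)$ be orthonormal eigenpairs of $L$, with $\psi_1=\mathbf 1/\sqrt N$, and let $\delta_{ij}$ be the Kronecker symbol. By (15),
$$
f_j=\delta_{ij}\delta-\varphi_j,\qquad
\varphi_j(t)=\sum_{r\ge2}\psi_{ri}\psi_{rj}\,k\lambda_re^{-k\lambda_rt},\qquad
\sum_{r\ge2}|\psi_{ri}\psi_{rj}|\le1-\frac1N,\tag{18}
$$
where the last inequality is Cauchy–Schwarz. Hence $m\le1+N(1-1/N)=N$. ∎

### A.2 Auxiliary lemmas for Theorem 1

The first lemma bounds the right-hand side of the averaging identity from below.

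**Lemma 1.** Let $C\in\mathrm{PE}(\alpha,T)$, $S>\ell$ and $R>S+T$. For all $t\ge R$,
$$
\frac1{\|\eta\|}\sum_j(U_R*h_j*C_j')(t)\succeq\rho\bar\alpha\Big(1-\frac{\ell^2}{S^2}\Big)\Big(1-\frac{S+T}R\Big)I_n .
$$

*Proof.* For $s\in[0,S]$, the interval $[t-s-R,t-s]$ contains $[t-R,t-S]$. Since $C_j'\succeq0$,
$$
(U_R*h_j*C_j')(t)\succeq\frac{h_j([0,S])}R\int_{t-R}^{t-S}C_j'(s)\,ds .
$$
Markov's inequality gives
$$
h_j([0,S])\ge\Big(1-\frac{\ell^2}{S^2}\Big)\|h_j\|\ge\Big(1-\frac{\ell^2}{S^2}\Big)\frac{\rho\|\eta\|}{N}.
$$
The interval $[t-R,t-S]$ contains at least $(R-S-T)/T$ nonoverlapping windows of length $T$. Summing over $j$ and using $\sum_jC_j'=C^\top C$ proves the claim. ∎

The second lemma turns a positive moving average of a possibly indefinite regressor into a decay rate.

**Lemma 2.** Let $A(t)$ be symmetric and measurable, with $\|A(t)\|\le M$. Suppose that a probability measure $w$ and constants $c,T_w>0$ satisfy
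$$
\int s^2\,w(ds)\le T_w^2,\qquad(w*A)(t)\succeq cI_n\quad\text{for }t\ge T_w .
$$
Then the solutions of $\dot z=-\Gamma_iA^2z$ satisfy (7), with $z$ in place of $\tilde\theta_i$ and
$$
\tau=\frac8{g_-}\Big(\frac1{c^2}+\frac{g_+^2M^3T_w^2}c\Big).
$$

*Proof.* Note that $c\le M$. The function $V=z^\top\Gamma_i^{-1}z$ satisfies $\dot V=-2\|Az\|^2$ and $g_-V\le\|z\|^2\le g_+V$. Fix $t_1>t_0\ge0$, and set
$$
V_0=V(t_0),\qquad Z=\int_{t_0}^{t_1}\|z\|^2dt,\qquad W=\int_{t_0}^{t_1}\|Az\|^2dt\le\frac{V_0}2 .
$$

Fix $s\ge0$. For $t\in[t_0+s,t_1]$, let $d(t)=z(t)-z(t-s)$. By symmetry of $A$,
$$
z(t)^\top A(t-s)z(t)=\big(2z(t)-z(t-s)\big)^\top A(t-s)z(t-s)+d(t)^\top A(t-s)d(t).
$$
The integral of the first term over $[t_0+s,t_1]$ is at most $3\sqrt{ZW}$. Moreover,
$$
\|d(t)\|^2\le s\int_{t-s}^t\|\dot z\|^2,\qquad\|\dot z\|\le g_+M\|Az\|,
$$
so the integral of the second term is at most $s^2g_+^2M^3W$. The rest of $[t_0,t_1]$ has length at most $s$, and there the left-hand side is at most $Mg_+V_0$. Thus
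$$
\int_{t_0}^{t_1}z(t)^\top A(t-s)z(t)\,dt\le3\sqrt{ZW}+s^2g_+^2M^3W+sMg_+V_0 .
$$

Integrate this inequality against $w(ds)$. The left-hand side becomes $\int_{t_0}^{t_1} z^\top(w*A)z\,dt$. This is at least $cZ-2MT_wg_+V_0$, because $w*A\succeq-MI_n$ on $[0,T_w]$. Therefore
$$
cZ\le3\sqrt{ZW}+T_w^2g_+^2M^3W+3T_wMg_+V_0 .
$$
Using $3\sqrt{ZW}\le cZ/2+9W/(2c)$ and $W\le V_0/2$, we get
$$
Z\le\Big(\frac9{2c^2}+\frac{g_+^2M^3T_w^2}c+\frac{6g_+MT_w}c\Big)V_0\le g_-\tau V_0 .
$$
The last step uses $6g_+MT_w/c\le3/c^2+3g_+^2M^2T_w^2$ and $c\le M$.

We conclude with the standard integral argument of Datko (1972). Letting $t_1\to\infty$ shows that $J(t)=\int_t^\infty V$ satisfies $J\le\tau V=-\tau\dot J$ for all $t\ge0$. Since $V$ is nonincreasing,
$$
\tau V(t+\tau)\le J(t)\le\tau V_0e^{-(t-t_0)/\tau},\qquad t\ge t_0 .
$$
Together with $V\le V_0$, this gives $V(t)\le e^{1-(t-t_0)/\tau}V_0$, which implies (7). ∎

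### A.3 Proof of Theorem 1

Assumption 1 gives $0\preceq C_j'\preceq N\beta I_n$. By (4), $\|\hat C_i\|\le M:=mN\beta$.

*(1) implies (3), with (7) and (8).* Take $S=2\ell$, $R=3(S+T)$ and $w=U_R*\eta/\|\eta\|$. By (4) and Lemma 1,
$$
(w*\hat C_i)(t)\succeq\tfrac12\rho\bar\alpha I_n\qquad\text{for }t\ge R .
$$
By Minkowski's inequality, the second moment of $w$ is at most $(R+\ell)^2$, and $R+\ell\le7(T+\ell)$. Apply Lemma 2 with $c=\rho\bar\alpha/2$ and $T_w=7(T+\ell)$.

*(3) implies (2).* This implication is classical (Anderson, 1977), and we include a short proof. Choose $T'$ such that the norm of every solution of (6) is at least halved over any interval of length $T'$. Let $z$ be the solution with $z(t_0)=v$, where $\|v\|=1$, and put $d=z-v$. Then
$$
\frac{\mathrm d}{\mathrm dt}\big(d^\top\Gamma_i^{-1}d\big)=-2\|\hat C_id\|^2-2(\hat C_id)^\top\hat C_iv\le\tfrac12\|\hat C_iv\|^2 .
$$
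As $d(t_0)=0$ and $\|d(t_0+T')\|\ge1/2$, we obtain $\int_{t_0}^{t_0+T'}\|\hat C_iv\|^2dt\ge1/(2g_+)$.

*(2) implies (1).* Let $\hat C_i\in\mathrm{PE}(\alpha',T')$. Choose $S$ so large that
$$
N\beta\sqrt{T'}\sum_j|f_j|\big((S,\infty)\big)\le\tfrac12\sqrt{\alpha'} .
$$
For a unit vector $v$, we have $\hat C_iv=\sum_jf_j*(C_j'v)$ and $\|C_j'v\|\le\sqrt{N\beta}\,\|Cv\|\le N\beta$. Split each $f_j$ at $S$ and apply Minkowski's inequality. For every $t\ge0$,
$$
\sqrt{\alpha'}\le\|\hat C_iv\|_{\mathcal L_2[t+S,\,t+S+T']}\le m\sqrt{N\beta}\,\|Cv\|_{\mathcal L_2[t,\,t+S+T']}+\tfrac12\sqrt{\alpha'} .
$$
Hence $C\in\mathrm{PE}\big(\alpha'/(4m^2N\beta),\,S+T'\big)$. ∎

### A.4 Proof of Theorem 2

The upper bound follows from (5) and (8), with $c_N'=1568N^{10}$.

For the lower bound we give three examples. It suffices to specify matrices $C_j'\succeq0$, since we can take $C_j=(C_j')^{1/2}$. We use the familiar rotating regressor
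$$
P_\omega(t)=\operatorname{diag}\big(\nu(t)\nu(t)^\top,I_{n-2}\big),\qquad\nu(t)=[\cos\omega t\ \ \sin\omega t]^\top .
$$
It is an orthogonal projection with two properties.

- **(P1)** If $x=\omega S\in(0,1]$, the mean of $P_\omega$ over any interval of length $S$ has smallest eigenvalue $\frac12\big(1-\frac{\sin x}{x}\big)\ge x^2/13$.
- **(P2)** For $b>0$, the system $\dot z=-bP_\omega z$ has a solution whose squared norm has time constant at least $b/(4\omega^2)$.

Property (P1) follows by direct integration. For (P2), write the first two coordinates in the frame rotating with $\nu$. The dynamics become time invariant, with characteristic polynomial $p^2+bp+\omega^2$. One root has real part at least $-2\omega^2/b$, whether $b\ge2\omega$ or $b<2\omega$.

*First example.* Let $C_j'=\bar\alpha I_n$ for all $j$. Then $\hat C_i=\bar\alpha I_n$, so $\tau^\star\ge1/(2g\bar\alpha^2)$.

*Second example.* Let $C_j'=\beta P_\omega$ for all $j$, with $(\omega T)^2=13\bar\alpha/\beta\le1$. These data are admissible by (P1), and $\hat C_i=\beta P_\omega$. By (P2),
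$$
\tau^\star\ge\frac{g\beta^3T^2}{52\bar\alpha}.
$$

*Third example.* Here we prescribe the output of agent $i$ and solve (4) for its input. Let $h_\circ=\sum_{j\ne i}h_j$, which has mass $N-1$. By (17), $h_\circ(t)=ka^\top e^{-kL_\circ t}\mathbf 1$.

The matrix $e^{-kL_\circ t}$ is entrywise nonnegative, and $L_\circ\mathbf 1\le\mathbf 1$ entrywise. Hence $\frac d{dt}e^{-kL_\circ t}\mathbf 1\ge-ke^{-kL_\circ t}\mathbf 1$. Since $a^\top\mathbf 1\ge1$, it follows that
$$
h_\circ(t)\ge ke^{-kt}.\tag{19}
$$

Choose $(\omega/k)^2=72N\bar\alpha/\beta\le1$ and $c=N\bar\alpha/(N-1)\le\beta/2$. Let $A(t)=\frac\beta2I_n$ for $0\le t<1/k$, and $A(t)=\frac\beta2P_\omega(t)$ for $t\ge1/k$. Define
$$
C_j'=cI_n\quad(j\ne i),\qquad C_i'=A+h_\circ*(A-cI_n).
$$
For $t<1/k$ we have $C_i'\succeq0$, because $c\le\beta/2$. For $t\ge1/k$, use (19), (P1) and $A\succeq\frac\beta2P_\omega$ to obtain
$$
(h_\circ*A)(t)\succeq\frac{\beta k}{2e}\int_{t-1/k}^tP_\omega\,ds\succeq\frac{72}{26e}N\bar\alpha I_n\succeq N\bar\alpha I_n\succeq(h_\circ*cI_n)(t).
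$$
So $C_i'\succeq0$ at all times. Also $C_i'\preceq\frac{N\beta}2I_n$, whence
$$
\bar\alpha I_n\preceq\overline C\preceq(\beta/2+\bar\alpha)I_n\preceq\beta I_n ,
$$
and the data are admissible.

By construction, $\sum_jh_j*C_j'=\eta*A$. Since $\eta$ is invertible, (4) gives $\hat C_i=A$. Then (P2), with $b=g\beta^2/4$, yields
$$
\tau^\star\ge\frac{g\beta^3}{1152N\bar\alpha k^2}.
$$

Combining the three examples with $(T+1/k)^2\le2T^2+2/k^2$ gives $\Theta\le(106+2304N)\tau^\star$. ∎

### A.5 Proof of Corollary 1

(a) The signals $\hat C_j-E_j$ are the outputs of the unquantized DAC with inputs $C_j'-E_j$. Since $\eta=\sum_jh_j$, (4) gives
$$
\hat C_i=E_i+\sum_jf_j*(C_j'-E_j),\qquad
\eta*\hat C_i=\sum_jh_j*C_j'+\sum_{j\ne i}h_j*(E_i-E_j).
$$
The entries of $E_j$ and of $E_i-E_j$ lie in $[-\varepsilon,\varepsilon]$, so these matrices have norm at most $n\varepsilon_0$. In particular, $\|\hat C_i\|\le mN\beta+(m+1)n\varepsilon_0$.

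With $w=U_R*\eta/N$, Lemma 1 gives, for $t\ge R$,
$$
(w*\hat C_i)(t)\succeq\Big[\bar\alpha\Big(1-\frac{\ell^2}{S^2}\Big)\Big(1-\frac{S+T}R\Big)-\frac{N-1}Nn\varepsilon_0\Big]I_n .
$$
Because $\frac{N-1}Nn\varepsilon^\star=\bar\alpha$, the bracket is positive once $S$, and then $R$, are large enough. By Lemma 2, the system $\dot z=-\Gamma_i\hat C_i^2z$ is GUES, with constants independent of the quantization errors.

Let $r_i=\hat y_i-\hat C_i\theta$ and $\xi_j=\epsilon_j-E_j\theta$, so that $\|\xi_j\|\le n(1+\|\theta\|)\varepsilon$. Applying (4) also to $\hat y_j-\epsilon_j$ gives $r_i=\xi_i-\sum_jf_j*\xi_j$. Hence $\|r_i\|\le(m+1)n(1+\|\theta\|)\varepsilon$. The estimation error satisfies
$$
\dot{\tilde\theta}_i=-\Gamma_i\hat C_i^2\tilde\theta_i+\Gamma_i\hat C_ir_i,\tag{20}
$$
and variation of constants proves (11).

(b) Take $\theta=0$ and, with $\mathbf 1\in\mathbb R^n$,
$$
C_i'=\varepsilon(nI_n-\mathbf 1\mathbf 1^\top),\qquad C_j'=C_i'+\varepsilon^\star\mathbf 1\mathbf 1^\top\quad(j\ne i).
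$$
These matrices are positive semidefinite. Their sum has eigenvalue $(N-1)n\varepsilon^\star=\alpha/T$ along $\mathbf 1$, and $Nn\varepsilon>\alpha/T$ on its orthogonal complement. Thus $C\in\mathrm{PE}(\alpha,T)$.

Since $\varepsilon^\star<\varepsilon$, we have $\mathcal Q(C_j')=C_i'$ for every $j$. Hence $X_j\equiv0$, $x_j\equiv0$ solves (10). Then $\hat y_i=0$ and $\hat C_i\mathbf 1=0$, so every multiple of $\mathbf 1$ is an equilibrium of (1c). ∎

### A.6 Proof of Corollary 2

(a) As in Méndez-Castillo et al. (2026), consider $\tilde C=\operatorname{col}(\hat C_j-\overline C)$. Its blocks sum to zero, because $\sum_jX_j\equiv0$. With $E=\operatorname{col}(E_j)$,
$$
\dot{\tilde C}=-k(L_\sigma\otimes I_n)(\tilde C-E)+(H\otimes I_n)\dot C',\qquad\|E\|\le n\sqrt N\varepsilon_0 .
$$
The forcing terms have zero block sum, and the homogeneous dynamics contract that subspace at rate $k\lambda_m$. Therefore
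$$
\|\tilde C(t)\|\le e^{-k\lambda_mt}\|\tilde C(0)\|+\frac\gamma{k\lambda_m}+\frac{n\sqrt N\lambda_M}{\lambda_m}\varepsilon_0 .
$$
In particular, $\hat C_i$ is bounded. We also have $U_T*\overline C\succeq\bar\alpha I_n$ for $t\ge T$. By (12), there are $c>0$ and $T_w\ge T$ such that $U_T*\hat C_i\succeq cI_n$ for $t\ge T_w$. Lemma 2 shows that the homogeneous part of (20) is GUES.

The stacked residual satisfies $\dot r=-k(L_\sigma\otimes I_n)(r-\xi)$ with $r(0)=0$, where $\xi=\operatorname{col}(\xi_j)$. The same contraction gives $\|r\|\le(\lambda_M/\lambda_m)\sup_t\|\xi(t)\|$. Now (11) follows from (20).

(b) Switch every $1/(2k)$ time units between the paths $1$–$2$–$3$–$4$ and $1$–$3$–$2$–$4$. Let $s\in[0,\frac12]$ be $k$ times the time elapsed since the last switch, and put $\vartheta=4\pi s$ and $q=4\bar\alpha$. Listing the agents in their order along the current path, define
$$
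\begin{aligned}
z^*&=q\,\big(0,\ 0,\ 1-\cos\vartheta,\ 1\big),\\
X^*&=q\,\Big(0,\ \ \tfrac7{12}-s+\tfrac{\sin\vartheta}{4\pi},\ \ \tfrac1{12}+s-\tfrac{\sin\vartheta}{2\pi},\ \ -\tfrac23+\tfrac{\sin\vartheta}{4\pi}\Big).
\end{aligned}
$$
The values at $s=\frac12$ are those at $s=0$ with the middle entries exchanged. Thus each agent's signals are continuous across switches, and Lipschitz. The entries of $X^*$ sum to zero, and
$$
\dot X^*=kq\,\big(0,\ \cos\vartheta-1,\ 1-2\cos\vartheta,\ \cos\vartheta\big)=kL_\sigma z^* .
$$

Take $C'=z^*+X^*$. Its entries are nonnegative, because $\frac1{12}>\frac1{4\pi}$ and $s\ge\frac{\sin\vartheta}{4\pi}$. They sum to $q(2-\cos\vartheta)$, so $\bar\alpha\le\overline C\le3\bar\alpha$ and $C\in\mathrm{PE}(\alpha,T)$. Moreover, almost everywhere,
$$
\|H\dot C'\|\le\|\dot C'\|\le kq\sqrt{4+(4\pi+3)^2+1}<16kq=64k\bar\alpha\le\gamma .
$$

Both $X^*$ and the actual state $X$ solve $\dot X=kL_\sigma(C'-X)$, and both have zero sum. Their difference therefore decays exponentially. So does $\hat C_1=z_1^*+X_1^*-X_1$, since $z_1^*=0$. Hence $\hat C_1\in\mathcal L_2$, and
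$$
\tilde\theta_1(t)=\tilde\theta_1(0)\exp\Big(-\Gamma_1\int_0^t\hat C_1^2\,ds\Big)
$$
has a nonzero limit. ∎

### A.7 Proof of Corollary 3

By (4) and (18), $F_i=\sum_jq_j*C_j'$, where
$$
q_j(t)=e^{-\mu t}\Big(\delta_{ij}-\int_0^te^{\mu s}\varphi_j(s)\,ds\Big).
$$
Also by (18),
$$
\int_0^\infty e^{\mu s}|\varphi_j(s)|\,ds\le\Big(1-\frac1N\Big)\frac{k\lambda_{\mathcal G}}{k\lambda_{\mathcal G}-\mu}=:1-\kappa,
$$
and $\kappa>0$ because $\mu<k\lambda_{\mathcal G}/N$. Since $\varphi_i\ge0$, we get $q_j(t)\le e^{-\mu t}$ for every $j$, and $q_i(t)\ge\kappa e^{-\mu t}$. The first of these bounds gives $F_i\preceq F_c$.

From $f_j=f_i*h_j$ we obtain
$$
q_j(t)=(q_i*h_j)(t)\ge\kappa e^{-\mu t}h_j([0,t])\ge0 .
$$
Markov's inequality gives $h_j([0,t])\ge3/4$ for $t\ge2\ell$. Therefore
$$
F_i(t)\succeq\frac{3\kappa}4\int_{2\ell}^\infty e^{-\mu s}(C^\top C)(t-s)\,ds=\frac{3\kappa}4e^{-2\mu\ell}F_c(t-2\ell),
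$$
which proves (14).

The determinant is monotone on positive semidefinite matrices, so $\phi_i\in\mathcal L_2$ if and only if $\det F_c\in\mathcal L_2$. Since $Y_i=\phi_i\theta$,
$$
\tilde\theta_i(t)=\exp\Big(-\Gamma_i\int_{t_0}^t\phi_i^2\,ds\Big)\tilde\theta_i(t_0),
$$
and the convergence criterion follows.

If $C\in\mathrm{PE}(\alpha,T)$, then $F_c(t)\succeq\alpha e^{-\mu T}I_n$ for $t\ge T$. Hence $\phi_i(t)\ge(c_0\alpha e^{-\mu T})^n$ for $t\ge T+2\ell$, and the error is GUES. ∎
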